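\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\E}{\mathsf{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hZ}{\widehat{\mathbf{Z}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
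\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title{The Possible Growth Rates of the Bayes Risk\\ in Linearly Parameterized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linearly parameterized bandit with a normal prior and normal errors, the minimum Bayes risk over $T$ periods is of order $\log^2 T$ for finitely many independent arms, and of order $\sqrt T$ when the arms form a sphere. We determine which other orders occur. For compact sets of arms in $\Real^r$, $r\ge2$, that surround the origin or include an intercept, the possible orders are exactly $F(\log T)^2$, where $F$ is positive, convex, nondecreasing, and nonconstant, and $e^{-x/4}F(x)$ is nonincreasing. Each of these orders occurs in the plane. For instance, a set built from the middle-thirds Cantor measure has Bayes risk $\Theta(T^{\log 2/\log 6})$. The proof rests on a geometric formula for the Bayes risk that is accurate to within constant factors at all horizons. We also describe a planar set on which the minimum risk is at most $T^{1/4+o(1)}$, while Thompson sampling and the uncertainty ellipsoid policy incur at least $T^{1/2-o(1)}$.
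\end{abstract}

\section{Introduction}

\citet{RT} study bandit problems in which the mean reward of each arm is a linear function of an unknown random vector $\bZ\in\Real^r$. Three growth rates for the cumulative Bayes risk appear side by side in their paper. The rate is $\log T$ in the scalar model of \citet{MRT}. It is $\log^2T$ for finitely many independent arms, by the work of \citet{Lai}. Finally, they prove that it is $\sqrt T$ when $r\ge2$ and the arms form the unit sphere.

The list invites a question. If we fix a normal prior and vary only the set of arms, which functions of $T$ arise as the order of the minimum Bayes risk? There might be only a few, or every increasing function between $\log T$ and $\sqrt T$ might be possible. We show that neither is the case. No rate lies strictly between $\log T$ and $\log^2T$ when $r\ge2$. From $\log^2T$ to $\sqrt T$ there is a continuum of rates, but all of them obey a convexity law: up to constant factors, \emph{the square root of the Bayes risk is a convex function of $\log T$}. The only other restriction is that the risk never grows faster than $\sqrt T$ over any range of horizons.

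\subsection{The Model}

The arms form a compact set $\cU$ that spans $\Real^r$, where $r\ge2$. In period $t$, a policy $\psi$ uses the past observations, and possibly randomization, to select an arm $\bU_t\in\cU$. It then observes
\[
X_t=\bU_t'\bZ+W_t .
\]
The errors $W_t$ are standard normal, and independent of each other and of $\bZ$. The prior on $\bZ$ is any nondegenerate normal distribution. We write
\[
h(\bz)=\max_{\bu\in\cU}\bu'\bz,\qquad \Delta^{\bu}(\bz)=h(\bz)-\bu'\bz
\]
for the best mean reward and for the gap of arm $\bu$. The regret and the Bayes risk are
\[
\Regret(\bz,T,\psi)=\E\Big[\sum_{t=1}^T\Delta^{\bU_t}(\bz)\ \Big|\ \bZ=\bz\Big],\qquad
\Risk(T,\psi)=\E\left[\Regret(\bZ,T,\psi)\right].
\]
Our subject is the function $\Risk^*(T)=\inf_\psi\Risk(T,\psi)$. It is nondecreasing, and $\Risk^*(1)=\E[h(\bZ)]-h(\E[\bZ])>0$.

The classification requires the following assumption, which is in force only where we say so.

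\begin{assumption}\label{as:arms}
One of the following holds.
\begin{enumerate}
\item[(a)] The origin is an interior point of the convex hull of $\cU$.
\item[(b)] The model has an intercept: there is a vector $\bn$ with $\bu'\bn=1$ for all $\bu\in\cU$.
\end{enumerate}
\end{assumption}

Part (a) covers all centrally symmetric sets, including the sphere, the cube, and products of circles. Part (b) covers independent arms and regression models with a constant feature.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\cU$ and on the prior, but not on the horizon or the policy. We write $f\asymp g$ if $cg\le f\le Cg$, and $x_+=\max\{x,0\}$. For a positive definite matrix $\mathbf A$, we let $\norm{\bx}_{\mathbf A}=\sqrt{\bx'\mathbf A\bx}$. Ties are broken in any measurable way.

\subsection{Related Literature}

Most bounds for infinite sets of arms concern the rate $\sqrt T$. \citet{RV14} bound the Bayes risk of Thompson sampling by $O(r\sqrt T\log T)$. \citet{ZHC} find the minimax regret on ellipsoids, and \citet{Wang} obtains regret $O(r\sqrt T)$ on every compact set. \citet{ZDV} study how the risk depends on the covariance of a normal prior. At the other extreme, \citet{Ats} prove finite-time versions of the $\log^2T$ upper bound of \citet{Lai}, and give gap-dependent bounds for linear bandits with finitely many arms. Intermediate rates are known for bandits with side information, where they come from a margin condition on the covariates \citep{GZ}. We are not aware of earlier work that identifies an intermediate order for a fixed set of arms under a normal prior, or that establishes a convexity constraint on $\Risk^*$.

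For a fixed parameter and finitely many arms, the best coefficient of $\log T$ in the regret is known \citep{LR,GL,LS}, and \citet{WF} develop a non-asymptotic theory of this kind of optimality. For our question, the relevant parameters are those whose gaps shrink as $T$ grows, and we cannot afford to lose any unbounded factor. \citet{LS} also show that optimism and Thompson sampling can miss the best coefficient of $\log T$ by an arbitrarily large constant. \citet{RV18} give Bayesian examples in which these policies neglect informative arms. Section~\ref{sec:TS} uses the same weakness to produce a loss that is polynomial in $T$.

Several of our tools are borrowed. The policy in Section~\ref{sec:upper} follows the phased policy of \citet{RT} in playing $r$ basis arms in each cycle. The basis is a barycentric spanner \citep{AK} of the arms after they are reweighted by their estimated gaps. This reweighting is due to \citet{ZFLM}, and it extends the inverse gap weighting of \citet{AL}; see \citet{WKJ} for related designs. The lower bound starts from the change of measure of \citet{LR} and \citet{Lai}. Lemmas~\ref{lem:stable} and~\ref{lem:average} are modeled on the real analysis of sections of convex functions \citep{CG}. The discretization in Appendix~\ref{app} is a device from interpolation theory \citep{BK}.

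\subsection{Contributions and Organization}

We call a function $F:[0,\infty)\to(0,\infty)$ \emph{admissible} if it is convex, nondecreasing, and nonconstant, and $e^{-x/4}F(x)$ is nonincreasing. Our main result is the following.

\begin{thm}[Classification of Growth Rates]\label{thm:main}~
\begin{enumerate}
\item[(a)] For every $r\ge2$ and every set of arms satisfying Assumption~\ref{as:arms}, there is an admissible function $F$ such that $\Risk^*(T)\asymp F(\log T)^2$ for $T\ge1$.
\item[(b)] For every admissible function $F$, there is a centrally symmetric convex set of arms in $\Real^2$ such that $\Risk^*(T)\asymp F(\log T)^2$ for $T\ge1$.
\end{enumerate}
\end{thm}

By part (b), the orders $\log^aT$ with $a\ge2$, $e^{\sqrt{\log T}}$, $T^\gamma$ with $0<\gamma\le1/2$, and $\sqrt T/\log T$ all occur. Together, the two parts show that higher dimensions produce no rates beyond those of the plane.

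Part (a) links different horizons. If the risk is $O(\log^2T)$ along some sequence of horizons tending to infinity, then it is $O(\log^2T)$ at all horizons. If it is $\Omega(\sqrt T)$ along some such sequence, then it is $\Omega(\sqrt T)$ at all horizons. Moreover, the risk cannot level off after a climb. If it increases by a sufficiently large constant factor between $T$ and $aT$, then convexity gives $\Risk^*(a^nT)\ge c\,n^2\,\Risk^*(aT)$ for every $n\ge1$. Table~\ref{tab} places the theorem next to the known cases.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|l|}
\hline
Set of arms & Order of $\Risk^*(T)$ & Source\\
\hline\hline
Scalar model ($r=1$) & $\log T$ & \citet{MRT}\\
Finitely many independent arms & $\log^2T$ & \citet{Lai}\\
Unit sphere & $\sqrt T$ & \citet{RT}\\
\hline
Any compact set, $r\ge2$ & at least $\log^2T$ & Theorem~\ref{thm:lower}\\
Sets satisfying Assumption~\ref{as:arms} & exactly the orders $F(\log T)^2$ & Theorem~\ref{thm:main}\\
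\hline
\end{tabular}
\caption{Growth of the minimum Bayes risk for a fixed set of arms.}\label{tab}
\end{table}

Section~\ref{sec:budget} states a geometric formula for $\Risk^*(T)$. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of this formula. We prove part (a) of Theorem~\ref{thm:main} in Section~\ref{sec:constraints} and part (b) in Section~\ref{sec:construct}. Section~\ref{sec:TS} shows that two standard policies can be far from the optimal rate. All of our results concern the dependence on $T$, and we do not optimize the dependence on $r$.

\section{The Exploration Budget}\label{sec:budget}

For $\eps>0$ and $\bz,\by\in\Real^r$, let
\begin{align*}
\cK_\eps(\bz)&=\left\{\by:(\bu'\by)^2\le\eps\left(\Delta^\bu(\bz)+\eps\right)\text{ for all }\bu\in\cU\right\},\\
d(\bz,\by)&=h(\bz+\by)+h(\bz-\by)-2h(\bz),\qquad
\omega_\eps(\bz)=\max_{\by\in\cK_\eps(\bz)}d(\bz,\by).
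\end{align*}
To interpret these objects, suppose that we have a budget of $1/\eps$ and that a play of arm $\bu$ costs $\Delta^\bu(\bz)+\eps$. Then $\cK_\eps(\bz)$ consists of the perturbations of $\bz$ that no arm can reliably detect within the budget. The number $\omega_\eps(\bz)$ measures the loss per period from leaving them undetected.

The set $\cK_\eps(\bz)$ is the unit ball of a norm that depends continuously on $(\eps,\bz)$. If $\mathcal B$ is the Euclidean unit ball and $a\ge1$, then
\begin{equation}\label{eq:K}
\sqrt a\,\cK_\eps(\bz)\subseteq\cK_{a\eps}(\bz)\subseteq a\,\cK_\eps(\bz),\qquad
c\,\eps\,\mathcal B\subseteq\cK_\eps(\bz)\subseteq C\sqrt{\eps(\norm{\bz}+\eps)}\;\mathcal B .
\end{equation}
We use these inclusions throughout. The function $\omega_\eps(\bz)$ is continuous, and it is nondecreasing in $\eps$. Since $d(\bz,\by)\ge(\bu-\bv)'\by-C\norm{\bz}$ for any two arms $\bu$ and $\bv$, it tends to infinity with $\eps$. For each real $t>0$, the equation
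\[
b=t\,\omega_{1/b}(\bz)
\]
therefore has a unique positive solution $b=\beta_t(\bz)$, which is continuous in $(t,\bz)$. We call it the \emph{exploration budget}, because it balances the cost of exploration against the loss over $t$ periods of exploitation. For real $T\ge1$, let
\[
\Gamma_T(\bz)=\sup_{0<t\le T}\ \beta_t(\bz)\,\log\frac{eT}{t}.
\]
The logarithm pays for the extra confidence needed when a decision that suffices for $t$ periods must be kept for $T$ periods.

\begin{thm}[A Formula for the Bayes Risk]\label{thm:formula}
Under Assumption~\ref{as:arms}, $\Risk^*(T)\asymp\E\left[\Gamma_T(\bZ)\right]$ for $T\ge1$.
\end{thm}

The theorem follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below. As an illustration, two independent arms with gap $\Delta$ have $\beta_t\asymp\min\{1/\Delta,\sqrt t\}$. Thus $\Gamma_T\asymp\log(eT\Delta^2)/\Delta$ for $\Delta\ge T^{-1/2}$, and averaging over $\Delta$ recovers the order $\log^2T$.

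The rest of this section develops the properties of the budget. The function $d(\bz,\cdot)$ is convex, even, and nonnegative. Let $\bu$ be any arm, $\bu^*$ a best arm at $\bz$, and $n$ a positive integer. Then
\begin{align}
\Delta^\bu(\bz+\by)+\Delta^\bu(\bz-\by)&=d(\bz,\by)+2\Delta^\bu(\bz),\label{eq:sum}\\
\left|(\bu-\bu^*)'\by\right|&\le\Delta^\bu(\bz)+d(\bz,\by),\label{eq:slope}\\
d(\bz,\by)&=\sum_{|k|<n}(n-|k|)\,d(\bz+k\by/n,\ \by/n).\label{eq:tele}
\end{align}
The first identity is immediate, and it gives $\Delta^{\bu^*}(\bz\pm\by)\le d(\bz,\by)$. Inequality (\ref{eq:slope}) then follows from $0\le\Delta^\bu(\bz\pm\by)=\Delta^{\bu^*}(\bz\pm\by)+\Delta^\bu(\bz)\mp(\bu-\bu^*)'\by$. The sum in (\ref{eq:tele}) telescopes, and its weights add up to $n^2$.

\begin{lem}[Stability Under Small Perturbations]\label{lem:stable}
We have $\omega_\eps(\bz)\le2\eps$. Moreover, the following hold for every $\bw\in\bz+\cK_\eps(\bz)$.
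\begin{enumerate}
\item[(a)] For every arm, $\frac15\left(\Delta^\bu(\bz)+\eps\right)\le\Delta^\bu(\bw)+\eps\le3\left(\Delta^\bu(\bz)+\eps\right)$. Hence $\cK_\eps(\bw)\subseteq3\cK_\eps(\bz)$ and $\cK_\eps(\bz)\subseteq3\cK_\eps(\bw)$.
\item[(b)] If both points $\bw\pm\by$ lie in $\bz+\cK_\eps(\bz)$, then $d(\bw,\by)\le2\omega_\eps(\bz)$.
\item[(c)] $\omega_\eps(\bw)\le2\omega_{36\eps}(\bz)$ and $\omega_\eps(\bz)\le2\omega_{36\eps}(\bw)$.
\end{enumerate}
\end{lem}

\begin{proof}
By the inequality of arithmetic and geometric means, $|\bu'(\bw-\bz)|\le\frac12\Delta^\bu(\bz)+\eps$ for every arm. Maximizing over the arms gives $|h(\bw)-h(\bz)|\le\eps$, so $\omega_\eps(\bz)\le2\eps$. It also follows that
\[
\tfrac12\Delta^\bu(\bz)-2\eps\le\Delta^\bu(\bw)\le\tfrac32\Delta^\bu(\bz)+2\eps,
\]
which proves (a). For (b), let $\bu^*$ be a best arm at $\bz$. By (\ref{eq:sum}), $d(\bw,\by)\le\Delta^{\bu^*}(\bw+\by)+\Delta^{\bu^*}(\bw-\by)\le2\omega_\eps(\bz)$. Finally, (a) gives $\bw+\cK_\eps(\bw)\subseteq\bz+4\cK_\eps(\bz)$ and $\bz+\cK_\eps(\bz)\subseteq\bw+6\cK_\eps(\bw)$. Since $6\cK_\eps\subseteq\cK_{36\eps}$, part (c) follows from (b).
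\end{proof}

\begin{lem}[Properties of the Budget]\label{lem:budget}
The following hold for all $t,\eps>0$ and $\bz\in\Real^r$.
\begin{enumerate}
\item[(a)] The number $\beta_t(\bz)$ lies between $1/\eps$ and $t\,\omega_\eps(\bz)$.
\item[(b)] We have $\beta_t(\bz)\le\sqrt{2t}$. For $a\ge1$, $\beta_t(\bz)\le\beta_{at}(\bz)\le a\beta_t(\bz)$. For $\rho>0$, $\beta_t(\rho\bz)\le(\rho+1/\rho)\beta_t(\bz)$.
\item[(c)] If $\bw\in\bz+\cK_\eps(\bz)$ and $36\,\eps\,\beta_t(\bz)\le1$, then $\beta_t(\bz)/36\le\beta_t(\bw)\le36\beta_t(\bz)$.
\item[(d)] For $T\ge1$, $T\omega_\eps(\bz)\le\eps^{-1}e^{\eps\,\Gamma_T(\bz)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $b=\beta_t(\bz)$. If $b\ge1/\eps$, then $b=t\omega_{1/b}(\bz)\le t\omega_\eps(\bz)$, and the inequality is reversed if $b\le1/\eps$. This proves (a).

The first claim in (b) follows from $b=t\omega_{1/b}(\bz)\le2t/b$. For the other two, apply (a) at the scales $1/b$ and $\rho/b$, respectively, noting that $\omega_{\rho\eps}(\rho\bz)=\rho\,\omega_\eps(\bz)$.

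Under the hypothesis of (c), Lemma~\ref{lem:stable}(c) gives $t\omega_{36/b}(\bw)\ge b/2$ and $t\omega_{1/(36b)}(\bw)\le2b$. Both bounds now follow from (a).

For (d), we may assume that $T\eps\,\omega_\eps(\bz)>1$. Then $t=1/(\eps\,\omega_\eps(\bz))$ is less than $T$ and satisfies $\beta_t(\bz)=1/\eps$. Hence $T/t\le e^{\eps\Gamma_T(\bz)}$, which is the claim.
\end{proof}

We record some consequences. By part (b), the supremum that defines $\Gamma_T$ is attained, and $\Gamma_T\le C\sqrt T$. By continuity, $\beta_1\ge c$ on any fixed bounded set, so $\Gamma_T\ge c\log(eT)$ there. Small budgets contribute no more than this, because for every $b\ge1$,
\begin{equation}\label{eq:small}
\sup_{0<t\le T}\ \min\{b,\sqrt{2t}\}\log(eT/t)\le C\,b\log(eT).
\end{equation}
Let $\cA=\{\bz:1\le\norm{\bz}\le2\}$ and $\cA^+=\{\bz:1/2\le\norm{\bz}\le3\}$. In polar coordinates, the last claim in part (b) gives
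\begin{equation}\label{eq:radial}
\int_{\cA^+}\beta_t\asymp\int_\cA\beta_t,\qquad
\E\big[(1+\norm{\bZ})(1+\Gamma_T(\bZ))\big]\asymp\E\left[\Gamma_T(\bZ)\right]\asymp\int_\cA\Gamma_T .
\end{equation}
Here the integrals are with respect to Lebesgue measure. We have used that the prior density is bounded below on $\cA$ and bounded above by $Ce^{-c\norm{\bz}^2}$, and that $\rho^{r-2}$ is integrable at zero.

For a nonnegative function $f$, let $\M_\eps f(\bz)$ denote the mean of $f$ over $\bz+\cK_\eps(\bz)$. Although the shapes of these sets vary with $\bz$, taking means changes an integral by at most a constant factor.

\begin{lem}[Averaging]\label{lem:average}
Suppose that $\bz+\cK_\eps(\bz)\subseteq\cS^+$ for all $\bz\in\cS$. Then, for every measurable $f\ge0$,
\[
\int_\cS\M_\eps f\le9^r\int_{\cS^+}f\qquad\text{and}\qquad\int_\cS f\le27^r\int_{\cS^+}\M_\eps f .
\]
\end{lem}

\begin{proof}
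We use Lemma~\ref{lem:stable}(a). If $\bw\in\bz+\cK_\eps(\bz)$, then $\bz\in\bw+3\cK_\eps(\bw)$ and $\vol\cK_\eps(\bz)\ge3^{-r}\vol\cK_\eps(\bw)$. Exchanging the order of integration gives the first inequality. If $\bw\in\cS$ and $\bz\in\bw+\cK_{\eps/9}(\bw)$, then $\bz\in\cS^+$, $\bw\in\bz+\cK_\eps(\bz)$, and $\cK_\eps(\bz)\subseteq27\cK_{\eps/9}(\bw)$. Exchanging the order of integration gives the second.
\end{proof}

The next lemma is the source of both the rate $\log^2T$ and the convexity law. If the best arm changes across a neighborhood, then the places where it changes must cut the neighborhood in two. At a resolution $n$ times finer, these places still occupy a fraction of order $1/n$ of the volume, and they require a budget $n$ times larger.

\begin{lem}[Ambiguity Persists at All Finer Scales]\label{lem:wall}
If $0<b\le\beta_t(\bz)$ and $t_1\ge t$, then
\[
\M_{4/b}\,\beta_{t_1}(\bz)\ge c\,b\,\log(et_1/t).
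\]
\end{lem}

\begin{proof}
Let $\eps=1/b$, $\cK=\cK_\eps(\bz)$, and $\omega=\omega_\eps(\bz)$, so that $t\omega\ge b$. Let $D(\bx)=\Delta^{\bu^*}(\bz+\bx)$, where $\bu^*$ is a best arm at $\bz$. This function is convex and nonnegative, it vanishes at $\mathbf 0$, and $D(\bx)+D(-\bx)=d(\bz,\bx)$. Thus $D\le\omega/8$ on $\cK/8$, and $D(\by)\ge\omega/2$ for some $\by\in\cK$.

By convexity, at least one of $D(\by+\bx)$ and $D(\by-\bx)$ is at least $\omega/2$. The set $\mathcal G=\{\bx\in\cK/8:D(\bx+\by)\ge\omega/2\}$ therefore has at least half the volume of $\cK/8$. For $\bx\in\mathcal G$,
\[
d(\bz+\bx,\by)=D(\bx+\by)+D(\bx-\by)-2D(\bx)\ge\omega/4 .
\]
Fix a positive integer $n$, and let
\[
\mathcal W_n=\left\{\bw\in\bz+\cK_{4\eps}(\bz):d(\bw,\by/n)\ge\omega/(4n^2)\right\}.
\]
By (\ref{eq:tele}), for each $\bx\in\mathcal G$ one of the points $\bz+\bx+k\by/n$ with $|k|<n$ belongs to $\mathcal W_n$. So $2n-1$ translates of $\mathcal W_n$ cover $\bz+\mathcal G$, and $\vol\mathcal W_n\ge(c/n)\vol\cK_{4\eps}(\bz)$.

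For $\bw\in\mathcal W_n$, Lemma~\ref{lem:stable}(a) gives $\by\in3\cK_{4\eps}(\bw)$, and hence $\by/n\in\cK_{36\eps/n}(\bw)$. If $n^3\le t_1/t$, then Lemma~\ref{lem:budget}(a) gives
\[
\beta_{t_1}(\bw)\ge\min\left\{\frac{nb}{36},\ \frac{t_1\omega}{4n^2}\right\}=\frac{nb}{36}.
\]
Summing over these levels, we obtain $\M_{4\eps}\beta_{t_1}(\bz)\ge(b/36)\sum_{n^3\le t_1/t}c/n$, which proves the lemma.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{thm}[Lower Bounds]\label{thm:lower}
For every set of arms, $\Risk^*(T)\ge c\log^2(eT)$. Under Assumption~\ref{as:arms}, we also have $\Risk^*(T)\ge c\,\E\left[\Gamma_T(\bZ)\right]$.
\end{thm}

Fix a horizon $T$ and a policy $\psi$, and write $R(\bz)=\Regret(\bz,T,\psi)$. We begin with a standard change of measure, arranged so that information is measured at a third point.

\begin{lem}[Little Information Implies Large Regret Nearby]\label{lem:three}
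Let $\bz,\bz^+,\bz^-\in\Real^r$ and $\delta\ge0$. Suppose that $\Delta^\bu(\bz^+)+\Delta^\bu(\bz^-)\ge\delta$ for every arm, and that, for both signs,
\[
\E\Big[\sum_{t=1}^T\left(\bU_t'(\bz^\pm-\bz)\right)^2\ \Big|\ \bZ=\bz\Big]\le I .
\]
Then $R(\bz^+)+R(\bz^-)\ge T\delta e^{-I}/8$.
\end{lem}

\begin{proof}
For one of the two signs, the event $\sum_t\Delta^{\bU_t}(\bz^\pm)\ge T\delta/2$ has probability $p\ge1/2$ under $\bz$. Let $q$ be its probability under $\bz^\pm$. The Kullback--Leibler divergence between the two laws of the history is at most $I/2$. By the data processing inequality, it is at least $p\log(1/q)-\log2$. Hence $q\ge e^{-I}/4$, and $R(\bz^\pm)\ge qT\delta/2$.
\end{proof}

For each $\bz$, let $t(\bz)$ be the largest maximizer in the definition of $\Gamma_T(\bz)$. Put $b(\bz)=\beta_{t(\bz)}(\bz)$ and $\ell(\bz)=\log(eT/t(\bz))\ge1$. Omitting the argument $\bz$, and writing $\eps=1/b$, we have
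\begin{equation}\label{eq:critical}
\Gamma_T(\bz)=b\,\ell,\qquad T\omega_\eps(\bz)=b\,e^{\ell-1}.
\end{equation}
The definition of $\cK_\eps$ adds a charge of $\eps$ to every play, which an actual policy does not pay. The next lemma shows that, at the maximizing scale, nearly optimal arms reveal little despite this.

\begin{lem}[Information Is Paid for by Regret]\label{lem:info}
Let $\eps=1/b(\bz)$, and let $\bu^*$ be a best arm at $\bz$. For all $\by\in\cK_\eps(\bz)$ and $\bu\in\cU$,
\[
\left|(\bu-\bu^*)'\by\right|\le3\sqrt{\eps\,\Delta^\bu(\bz)}+10/\sqrt T .
\]
\end{lem}

\begin{proof}
If $\Delta^\bu(\bz)\ge\eps$, the left side is at most $\sqrt{2\eps\Delta^\bu(\bz)}+\eps$, which suffices. Suppose that $\Delta^\bu(\bz)<\eps$. From (\ref{eq:critical}) and $\omega_\eps\le2\eps$, we get $e^\ell\le6T\eps^2$. Lemma~\ref{lem:budget}(d) then gives $T\omega_{\eps/2}(\bz)\le2be^{\ell/2}\le5\sqrt T$. Applying (\ref{eq:slope}) to $\by/2\in\cK_{\eps/2}(\bz)$ bounds the left side by $2\Delta^\bu(\bz)+10/\sqrt T$, which again suffices.
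\end{proof}

The best arm itself can be played at no cost, so we must also choose alternatives that leave its mean reward unchanged. This is the only role of Assumption~\ref{as:arms}.

\begin{lem}[Lower Bound on a Compact Set]\label{lem:local}
Let $\cS\subset\Real^r$ be compact. Suppose that $h>0$ on $\cS$, or that Assumption~\ref{as:arms}(b) holds. Then, with a constant that may depend on $\cS$,
\[
\int_\cS\Gamma_T\le C\left(\Risk(T,\psi)+\log(eT)\right).
\]
\end{lem}

\begin{proof}
Let $\Phi_s\bz=e^s\bz$ in the first case, and $\Phi_s\bz=\bz+s\bn$ in the second. The map $\Phi_s$ multiplies all gaps by $e^s$ in the first case and preserves them in the second. Put $\bar R(\bz)=\int_{-1}^2R(\Phi_s\bz)\,ds$. Since the prior density is bounded below on bounded sets, the integral of $\bar R$ over any fixed ball is at most $C\,\Risk(T,\psi)$.

Fix a large constant $b_0$. By (\ref{eq:small}), the points with $b(\bz)<b_0$ contribute at most $C\log(eT)$. Consider a point $\bz\in\cS$ with $b(\bz)\ge b_0$, and let $\eps$, $\ell$, and $\bu^*$ be as above.

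\emph{Step 1: the alternatives.} Let $\by\in2\cK_\eps(\bz)$, so that $|\by'\bu^*|\le2\eps$. In the first case, let $\bz^\pm=a^\pm(\bz\pm\by)$, where $a^\pm=h(\bz)/(h(\bz)\pm\by'\bu^*)$. In the second case, let $\bz^\pm=\bz\pm\by\mp(\by'\bu^*)\bn$ and $a^\pm=1$. In both cases $|a^\pm-1|\le C\eps$, and $\bz^\pm=\Phi_{s^\pm}(\bz\pm\by)$ with $|s^\pm|\le1$, provided that $b_0$ is large. Since $(\bz^\pm-\bz)'\bu^*=0$,
\[
\bu'(\bz^\pm-\bz)=(1-a^\pm)\Delta^\bu(\bz)\pm a^\pm(\bu-\bu^*)'\by .
\]
The gaps are bounded on $\cS$. By Lemma~\ref{lem:info}, there is therefore a constant $C_1$ such that, for all $s\in[0,1]$ and all arms,
\[
\left(\bu'(\Phi_s\bz^\pm-\Phi_s\bz)\right)^2\le C_1\left(\eps\,\Delta^\bu(\Phi_s\bz)+1/T\right).
\]
By (\ref{eq:sum}), we also have $\Delta^\bu(\Phi_s\bz^+)+\Delta^\bu(\Phi_s\bz^-)\ge d(\bz,\by)/e$. Lemma~\ref{lem:three} now gives
\begin{equation}\label{eq:alt}
R(\Phi_s\bz^+)+R(\Phi_s\bz^-)\ge c\,T\,d(\bz,\by)\,e^{-C_1\eps R(\Phi_s\bz)} .
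\end{equation}

\emph{Step 2: large regret at $\bz$ or around $\bz$.} The points with $\bar R(\bz)>\Gamma_T(\bz)/(2C_1)$ contribute at most $C\,\Risk(T,\psi)$. For any remaining point, integrate (\ref{eq:alt}) over $s\in[0,1]$ and use Jensen's inequality to get
\[
\bar R(\bz+\by)+\bar R(\bz-\by)\ge c\,T\,d(\bz,\by)\,e^{-\ell/2}.
\]
Let $\by_0$ attain $\omega_\eps(\bz)$, and average over $\by\in\by_0+\cK_\eps(\bz)$. By convexity, the mean of $d(\bz,\by)$ is at least $\omega_\eps(\bz)$.

For integers $j$ and $k\ge1$, let $\cS_{j,k}$ be the set of remaining points with $2^j\le b<2^{j+1}$ and $k\le\ell<k+1$. Put $\eps_j=2^{2-j}$, which lies between $4\eps$ and $8\eps$. Then $2\cK_\eps(\bz)\subseteq\cK_{\eps_j}(\bz)\subseteq8\cK_\eps(\bz)$, and (\ref{eq:critical}) gives $\M_{\eps_j}\bar R(\bz)\ge c\,b\,e^{\ell/2}$. Thus
\begin{equation}\label{eq:pointwise}
\Gamma_T(\bz)\le C\,k\,e^{-k/2}\,\M_{\eps_j}\bar R(\bz),\qquad\bz\in\cS_{j,k}.
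\end{equation}

\emph{Step 3: few scales overlap.} Let $\bz\in\cS_{j,k}$ and $\bw\in\bz+\cK_{\eps_j}(\bz)$. Lemma~\ref{lem:stable}(c), Lemma~\ref{lem:budget}(d), and (\ref{eq:critical}) give
\[
T\omega_{36\eps_j}(\bw)\ge b/2,\qquad T\omega_{\eps_j}(\bw)\le2T\omega_{288\eps}(\bz)\le b\,e^{288\ell}/144 .
\]
By Lemma~\ref{lem:budget}(a), it follows that $2^j/144\le\beta_T(\bw)\le2^je^{288(k+1)}$. All of these points $\bw$ also lie in one fixed ball. Let $\cS^+_{j,k}$ be the part of this ball on which $\beta_T$ satisfies the last two bounds. For fixed $k$, no point belongs to more than $Ck$ of the sets $\cS^+_{j,k}$. By (\ref{eq:pointwise}) and Lemma~\ref{lem:average},
\[
\sum_{j,k}\int_{\cS_{j,k}}\Gamma_T\le C\sum_{k\ge1}ke^{-k/2}\sum_j\int_{\cS^+_{j,k}}\bar R\le C\sum_{k\ge1}k^2e^{-k/2}\,\Risk(T,\psi).
\]
The series converges, and the lemma follows.
\end{proof}

\begin{lem}[The Smallest Rate]\label{lem:logsq}
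There is a closed ball $\cS_0\subset\cA$ on which $h>0$, such that $\int_{\cS_0}\Gamma_T\ge c\log^2(eT)$ for all real $T\ge1$.
\end{lem}

\begin{proof}
The set $\{h>0\}$ is the union of the open half-spaces $\{\bz:\bu'\bz>0\}$ over the nonzero arms. The half-spaces of two linearly independent arms intersect, and every other half-space meets one of them. So $\{h>0\}$ is connected. If $h$ were locally affine on this set, then by homogeneity it would equal a single linear function there. The set would then lie in one open half-space, although it contains two distinct ones.

Hence there is a point $\bz_0$ with $h(\bz_0)>0$ near which $h$ is not affine, and we may take $\norm{\bz_0}=3/2$. By (\ref{eq:sum}), $\omega_\eps(\bz_0)>0$ for every $\eps$, so $\beta_t(\bz_0)\to\infty$ as $t\to\infty$. Let $\cS_0$ be a small ball around $\bz_0$. Choose $b$ with $\bz_0+\cK_{4/b}(\bz_0)\subseteq\cS_0$, and then $t$ with $\beta_t(\bz_0)\ge b$. For large $T$, Lemma~\ref{lem:wall} gives $\int_{\cS_0}\beta_{\sqrt T}\ge c\log T$. Since $\Gamma_T\ge\frac12\beta_{\sqrt T}\log T$, the claim holds for large $T$, and hence for all $T\ge1$ with a smaller $c$.
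\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:local} and~\ref{lem:logsq} give $\Risk^*(T)\ge c\log^2(eT)-C\log(eT)$. Since $\Risk^*(T)\ge\Risk^*(1)>0$, the first claim follows. Under Assumption~\ref{as:arms}, Lemma~\ref{lem:local} applies with $\cS=\cA$. The first claim absorbs the term $\log(eT)$, and (\ref{eq:radial}) completes the proof.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We now show that a policy that separates exploration from exploitation attains the lower bound. It doubles its budget in every cycle, and it stops exploring once the budget is large compared with $\Gamma_T$ at the current estimate. It uses the horizon, but not the prior. Let $\eps_k=2^{-k}$, $\gamma=1/(96r)$, $\eta=\gamma/18$, and $\hZ_0=\mathbf 0$.

\medskip
\noindent\underline{\textsc{Budgeted Exploration and Commitment (BEC)}}

\noindent\textbf{Description:} For $k=1,2,\ldots$, and until $T$ periods have elapsed, do the following.
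\begin{enumerate}
\item \textbf{Basis.} Let $a_k(\bu)=\eps_k\big(\Delta^\bu(\hZ_{k-1})+\eps_k\big)$. Choose arms $\bv_1,\ldots,\bv_r$ that maximize the absolute determinant of the vectors $\bv_i/\sqrt{a_k(\bv_i)}$.
\item \textbf{Exploration.} Play each arm $\bv_i$ for $\lceil1/a_k(\bv_i)\rceil$ periods. Let $\hZ_k$ be the vector for which $\bv_i'\hZ_k$ equals the average reward of $\bv_i$ in this cycle, for every $i$.
\item \textbf{Commitment.} If $\Gamma_T(\hZ_k)\le\eta\,2^k$, play a best arm for $\hZ_k$ in all remaining periods.
\end{enumerate}

\begin{thm}[Regret and Risk Under the BEC Policy]\label{thm:upper}
For every set of arms, every $\bz\in\Real^r$, and every $T\ge1$,
\[
\Regret(\bz,T,\mathrm{BEC})\le C\,(1+\norm{\bz})\,(1+\Gamma_T(\bz)).
\]
Consequently, $\Risk(T,\mathrm{BEC})\le C\,\E\left[\Gamma_T(\bZ)\right]$.
\end{thm}

We condition on $\bZ=\bz$. For the analysis, we define $\hZ_k$ for all $k$ by running the first two steps forever. An inaccurate estimate leads to a poor basis in the next cycle, but the following lemma shows that such errors die out.

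\begin{lem}[Estimation Errors]\label{lem:errors}
There are random variables $Y_k\ge1$ with $\E\,e^{\gamma Y_k}\le C$ such that, for all $k\ge1$, we have $\hZ_k\in\bz+\cK_{\eps_kY_k}(\bz)$, and the gaps of the plays in cycle $k$ add up to at most $C(1+\norm{\bz})\,2^kY_k$.
\end{lem}

\begin{proof}
Let $\bar W_{k,1},\ldots,\bar W_{k,r}$ be the standardized errors of the $r$ averages in cycle $k$. They are independent standard normal variables. Put $V_k=\left(\sum_i|\bar W_{k,i}|\right)^2$. By Cramer's rule, each vector $\bu/\sqrt{a_k(\bu)}$ is a combination of the vectors $\bv_i/\sqrt{a_k(\bv_i)}$ with coefficients in $[-1,1]$. Hence $\big(\bu'(\hZ_k-\bz)\big)^2\le V_k\,a_k(\bu)$ for every arm.

Let $Y_0=1$ and $Y_k=1+12V_k+Y_{k-1}/2$. Then $Y_k\le2+24\sum_{i=0}^{k-1}2^{-i-1}V_{k-i}$. Since $V_k\le r\sum_i\bar W_{k,i}^2$, convexity gives $\E\,e^{\gamma Y_k}\le e^{2\gamma}\,\E\,e^{24\gamma V_1}\le e^{2\gamma}2^{r/2}$.

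We prove the inclusion by induction. We have $a_k(\bu)\le3\eps_k\left(\Delta^\bu(\bz)+2\eps_kY_{k-1}\right)$. For $k=1$ this holds because all gaps vanish at $\mathbf 0$. For $k\ge2$ it follows from the induction hypothesis and Lemma~\ref{lem:stable}(a). Using $3V_k\le Y_k/4$ and $Y_{k-1}\le2Y_k$, we obtain
\[
\big(\bu'(\hZ_k-\bz)\big)^2\le\eps_kY_k\left(\Delta^\bu(\bz)+\eps_kY_k\right),
\]
which is the inclusion.

Every gap is at most $C\norm{\bz}$, and the first cycle has $4r$ plays. For $k\ge2$, Lemma~\ref{lem:stable}(a) gives $\Delta^\bu(\bz)\le10Y_{k-1}\,a_k(\bu)/\eps_k$. The gaps in cycle $k$ therefore add up to at most $10r\,2^kY_{k-1}+C\norm{\bz}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N$ be the first cycle in which the commitment test is passed. Suppose that $N=k$, and let $\bv$ be a best arm for $\hZ_k$. By Lemmas~\ref{lem:errors} and~\ref{lem:stable}(a), $\bz-\hZ_k\in\cK_{9\eps_kY_k}(\hZ_k)$. Using (\ref{eq:sum}), Lemma~\ref{lem:budget}(d), and the test, we obtain
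\[
T\Delta^\bv(\bz)\le T\omega_{9\eps_kY_k}(\hZ_k)\le2^ke^{9\eta Y_k}=2^ke^{\gamma Y_k/2}.
\]
Adding the cost of exploration and applying the Cauchy--Schwarz inequality gives
\begin{align*}
\Regret(\bz,T,\mathrm{BEC})&\le C(1+\norm{\bz})\sum_{k\ge1}2^k\,\E\big[e^{\gamma Y_k/2}\mathbf 1_{\{N\ge k\}}\big]\\
&\le C(1+\norm{\bz})\sum_{k\ge1}2^k\sqrt{\Pr\{N\ge k\}} .
\end{align*}

Write $\Gamma=\Gamma_T(\bz)$, and note that $\beta_t(\bz)\le\Gamma$ for all $t\le T$. If $Y_k\le2^k/(36\Gamma)$, then Lemma~\ref{lem:budget}(c) applies for all such $t$, and $\Gamma_T(\hZ_k)\le36\Gamma$. Thus, whenever $k\ge1$ and $\eta2^k\ge36\Gamma$,
\[
\Pr\{N>k\}\le\Pr\left\{Y_k>2^k/(36\Gamma)\right\}\le Ce^{-c\,2^k/\Gamma}.
\]
The last series above is therefore at most $C(1+\Gamma)$. The bound on the risk follows from (\ref{eq:radial}).
\end{proof}

\section{Constraints on the Growth Rate}\label{sec:constraints}

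This section proves Theorem~\ref{thm:main}(a). We pass to logarithmic time. For $s,x\ge0$, let
\[
m(s)=\int_\cA\beta_{e^s},\qquad g(x)=\int_\cA\Gamma_{e^x}.
\]
Both functions are positive and nondecreasing. The two constraints on the Bayes risk come from two constraints on $m$.

\begin{lem}[The Mean Budget Is Almost Convex]\label{lem:convex}
For $0\le s_0\le s\le s_1$,
\[
m(s)\le C\left(m(s_0)+\frac{s-s_0}{1+s_1-s}\;m(s_1)\right).
\]
\end{lem}

\begin{proof}
Let $t_0=e^{s_0}$, $t=e^s$, and $t_1=e^{s_1}$. Partition $\cA$ into the sets
\[
\cS_{j,k}=\left\{\bz\in\cA:2^j\le\beta_{t_0}(\bz)<2^{j+1},\ \ 2^{j+k}\le\beta_t(\bz)<2^{j+k+1}\right\}.
\]
If $\cS_{j,k}$ is nonempty, then $2^j\ge c$, and $0\le k<1+\log_2(t/t_0)$ by Lemma~\ref{lem:budget}(b). Fix a large constant $k_0$. The sets with $k\le k_0$ contribute at most $2^{k_0+1}m(s_0)$ to $m(s)$.

Let $k>k_0$, $b=2^{j+k}$, and $\bz\in\cS_{j,k}$. If $k_0$ is large enough, Lemma~\ref{lem:budget}(c) and (\ref{eq:K}) show that $\bz+\cK_{4/b}(\bz)$ is contained in
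\[
\cS_j^+=\left\{\bw\in\cA^+:2^j/36\le\beta_{t_0}(\bw)\le72\cdot2^j\right\}.
\]
Lemma~\ref{lem:wall} gives $\beta_t(\bz)\le2b\le C\,\M_{4/b}\beta_{t_1}(\bz)/(1+s_1-s)$. By Lemma~\ref{lem:average},
\[
\int_{\cS_{j,k}}\beta_t\le\frac{C}{1+s_1-s}\int_{\cS_j^+}\beta_{t_1}.
\]
Each point lies in a bounded number of the sets $\cS_j^+$, and at most $(s-s_0)/\log2$ values $k>k_0$ occur. Summing over $j$ and $k$, and using (\ref{eq:radial}), proves the lemma.
\end{proof}

At a single point, the budget may grow linearly in $t$ over a long range. On average it grows no faster than $\sqrt t$, because a convex function has only a limited amount of curvature to distribute.

\begin{lem}[The Mean Budget Grows at Most as a Square Root]\label{lem:sqrt}
For all $s,a\ge0$, $m(s+a)\le Ce^{a/2}m(s)$.
\end{lem}

\begin{proof}
Let $C_2=(1+6r)^2$. We first show that, for all $\bz$, all $\eps$, and every positive integer $n$,
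\begin{equation}\label{eq:curv}
\M_\eps\,\omega_{\eps/n^2}(\bz)\le C\,\omega_{C_2\eps}(\bz)/n^2 .
\end{equation}
Let $\cK=\cK_\eps(\bz)$, and choose $\by_1,\ldots,\by_r\in\cK$ with the largest absolute determinant. By Cramer's rule, $\cK$ lies in the convex hull of the vectors $\pm r\by_i$. Put $\bx_i=3r\by_i$. For $\bw\in\bz+\cK$, we have $\cK_{\eps/n^2}(\bw)\subseteq(3/n)\cK$. Since $d(\bw,\cdot)$ is convex and even, $\omega_{\eps/n^2}(\bw)\le\sum_id(\bw,\bx_i/n)$.

Now integrate the identity (\ref{eq:tele}) for $d(\bw,\bx_i)$ over $\bw\in\bz+(1+3r)\cK$. Each shifted domain of integration contains $\bz+\cK$. Together with Lemma~\ref{lem:stable}(b), this gives
\[
n^2\int_{\bz+\cK}d(\bw,\bx_i/n)\,d\bw\le\int_{\bz+(1+3r)\cK}d(\bw,\bx_i)\,d\bw\le C\,\omega_{C_2\eps}(\bz)\vol\cK,
\]
which proves (\ref{eq:curv}).

Let $t=e^s$, and let $\cS_j=\{\bw\in\cA:2^{j-1}<\beta_t(\bw)\le2^j\}$. For nonempty $\cS_j$, put $\eps=\kappa2^{-j}$, where $\kappa$ is a small constant. By Lemma~\ref{lem:budget}(c) and (\ref{eq:K}), the sets $\bw+\cK_\eps(\bw)$ with $\bw\in\cS_j$ lie in
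\[
\cS_j^+=\left\{\bz\in\cA^+:2^j/72\le\beta_t(\bz)\le36\cdot2^j\right\}.
\]
For $\bz\in\cS_j^+$ and small $\kappa$, we have $C_2\eps\le1/\beta_t(\bz)$, and so $t\omega_{C_2\eps}(\bz)\le\beta_t(\bz)$. Lemma~\ref{lem:budget}(a) and (\ref{eq:curv}) now give
\[
\M_\eps\beta_{n^4t}(\bz)\le n^2/\eps+n^4t\,\M_\eps\omega_{\eps/n^2}(\bz)\le Cn^2\beta_t(\bz).
\]
Apply the second inequality of Lemma~\ref{lem:average}, sum over $j$, and use (\ref{eq:radial}). The result is $\int_\cA\beta_{n^4t}\le Cn^2m(s)$. Taking $n=\lceil e^{a/4}\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Theorem~\ref{thm:formula} and (\ref{eq:radial}), $\Risk^*(T)\asymp g(\log T)$. By definition, $\Gamma_{e^x}=\sup_{s\le x}(1+x-s)\beta_{e^s}$. Since $\beta_t$ is nondecreasing in $t$, it follows that, for $0\le s\le x$ and $a\ge0$,
\begin{equation}\label{eq:gm}
g(x)\ge(1+x-s)\,m(s),\qquad g(x+a)\le g(x)+(1+a)\,m(x+a).
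\end{equation}
Apply the second inequality in $\lceil a\rceil$ unit steps, and then use Lemma~\ref{lem:sqrt} and $m(x)\le g(x)$. We obtain
\begin{equation}\label{eq:ggrowth}
g(x+a)\le Ce^{a/2}g(x).
\end{equation}

Next, let $0\le x_0<x_1$, $\theta\in[0,1]$, and $x=(1-\theta)x_0+\theta x_1$. We claim that
\begin{equation}\label{eq:interp}
g(x)\le C\left((1-\theta)^2g(x_0)+\theta^2g(x_1)\right).
\end{equation}
Write $L=x_1-x_0$ and $a=\theta L$. If $\theta\ge1/4$, the claim follows from monotonicity. If $\theta<1/4$ and $a\le1$, it follows from (\ref{eq:ggrowth}). In the remaining case, let $s_0=(x_0-a)_+$ and $s_1=x_0+L/2$. Then $x-s_0\le2a$ and $s_1-x\ge L/4$. By (\ref{eq:gm}) and Lemma~\ref{lem:convex},
\[
g(x)\le g(x_0)+2a\,m(x)\le g(x_0)+C\,a\,m(s_0)+C\,\theta^2L\,m(s_1).
\]
By (\ref{eq:gm}), $L\,m(s_1)\le2g(x_1)$. If $x_0\ge a$, the same inequality gives $a\,m(s_0)\le g(x_0)$. If $x_0<a$, then $a\,m(s_0)=a\,m(0)\le Ca^2\le C\theta^2x_1^2$, which is at most $C\theta^2g(x_1)$ by Lemma~\ref{lem:logsq}. This proves (\ref{eq:interp}).

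Let $F_0$ be the largest convex function on $[0,\infty)$ that lies below $\sqrt g$. Its value at $x$ is the infimum of $(1-\theta)\sqrt{g(x_0)}+\theta\sqrt{g(x_1)}$ over all representations of $x$ as above. By (\ref{eq:interp}), $F_0\asymp\sqrt g$. Also, $F_0\ge\sqrt{g(0)}=F_0(0)$, so $F_0$ is nondecreasing. Define
\[
F(x)=\sup_{a\ge0}e^{-a/4}F_0(x+a).
\]
By (\ref{eq:ggrowth}), $F\asymp\sqrt g$, and in particular $F$ is unbounded. It is convex and nondecreasing, as a supremum of such functions. Finally, $e^{-x/4}F(x)=\sup_{v\ge x}e^{-v/4}F_0(v)$ is nonincreasing. Hence $F$ is admissible.
\end{proof}

\section{Sets of Arms with a Prescribed Rate}\label{sec:construct}

This section proves Theorem~\ref{thm:main}(b). Given a probability measure $\mu$ on $[0,1]$ that is not a point mass, let
\[
\cU_\mu=\left\{\int\sigma(\zeta)\,(-\zeta,1)\,d\mu(\zeta)\ :\ \sigma\text{ measurable},\ |\sigma|\le1\right\}\subset\Real^2 .
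\]
This set is compact, convex, and centrally symmetric, and it satisfies Assumption~\ref{as:arms}(a). We have $h(\bz)=\int|z_2-\zeta z_1|\,d\mu(\zeta)$, and therefore
\begin{equation}\label{eq:dmu}
d(\bz,\by)=2\int\left(|y_2-\zeta y_1|-|z_2-\zeta z_1|\right)_+d\mu(\zeta).
\end{equation}
Suppose that $\bz\in\cA$ is not a multiple of a vector $(1,\xi)$ with $\xi\in[-1,2]$. Then $|z_2-\zeta z_1|\ge1/3$ for all $\zeta\in[0,1]$. So $\omega_\eps(\bz)=0$ for a small constant $\eps$, and $\Gamma_T(\bz)\le C\log(eT)$ by (\ref{eq:small}). By Theorem~\ref{thm:formula}, symmetry, and Lemma~\ref{lem:budget}(b), we conclude that
\begin{equation}\label{eq:line}
\Risk^*(T)\asymp\int_{-1}^2\Gamma_T(1,\xi)\,d\xi .
\end{equation}

We will take $\mu$ to be a Cantor measure whose rate of branching is dictated by $F$. The link is the following lemma on real functions, which is proved in Appendix~\ref{app}.

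\begin{lem}[Representation of Admissible Functions]\label{lem:rep}
If $F$ is admissible, then there is a continuous nondecreasing function $\varphi$ on $[0,\infty)$, with $\varphi(0)=1$ and $e^{-s/2}\varphi(s)$ nonincreasing, such that
\[
F(x)^2\asymp1+x+\int_0^x(1+x-s)\,\varphi(s)\,ds .
\]
\end{lem}

For $b\ge1$, let $\nu(b)=\sqrt{\varphi(2\log b)}$ and $\delta(b)=\nu(b)/b$. The ratio $\nu(b)/\sqrt b$ is nonincreasing. Hence $\delta(b)\le b^{-1/2}$, and $\delta$ decreases strictly and continuously from $1$ to $\delta(\infty)=0$. For $n\ge0$, let $b_n=\inf\{b\ge1:\nu(b)\ge2^n\}$, which may be infinite, and let $\theta_n=\delta(b_n)$. Since $b_{n+1}\ge4b_n$, we have $\theta_0=1$ and $\theta_{n+1}\le\theta_n/2$.

Let $\mu$ be the law of $\sum_{n\ge1}B_n(\theta_{n-1}-\theta_n)$, where the $B_n$ are independent and uniform on $\{0,1\}$. Its support $\cE$ contains $0$ and $1$. Conditioning on $B_1,\ldots,B_n$ splits $\mu$ into $2^n$ pieces of mass $2^{-n}$. These are carried by intervals of length $\theta_n$ that have disjoint interiors and endpoints in $\cE$. If $b_n\le b<b_{n+1}$, then $\theta_{n+1}<\delta(b)\le\theta_n$ and $2^n\le\nu(b)<2^{n+1}$. Writing $\delta=\delta(b)$ and $\nu=\nu(b)$, and counting the intervals of levels $n$ and $n+1$, we obtain
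\begin{align}
\mu[\xi-\delta,\xi+\delta]&\ge1/(2\nu)&&\text{for }\xi\in\cE,\label{eq:masslow}\\
\mu[\xi-\tau\delta,\xi+\tau\delta]&\le8\tau/\nu&&\text{for }\xi\in\Real,\ \tau\ge1,\label{eq:massup}\\
\vol\{\xi:\operatorname{dist}(\xi,\cE)\le\delta\}&\asymp\nu\delta .\label{eq:nbhd}
\end{align}

\begin{lem}[The Budget Near a Cantor Set]\label{lem:cantor}
For $\xi\in[-1,2]$, define $b_\xi\in[1,\infty]$ by $\delta(b_\xi)=\operatorname{dist}(\xi,\cE)$. Then $\beta_t(1,\xi)\le C\min\{b_\xi,\sqrt t\}$ for $t>0$, and $\beta_t(1,\xi)\ge c\min\{b_\xi,\sqrt t\}$ for $t\ge1$.
\end{lem}

\begin{proof}
Let $\bz=(1,\xi)$. For the upper bound, we may assume that $b_\xi$ is finite, and we put $\delta=\delta(b_\xi)$. If $\eps$ is below a suitable constant, then $|y_1|\le1/8$ on $\cK_\eps(\bz)$. Suppose that $d(\bz,\by)>0$ for some $\by\in\cK_\eps(\bz)$. By (\ref{eq:dmu}), some $\zeta\in\cE$ satisfies $|y_2-\zeta y_1|>|\xi-\zeta|$, and hence $|y_2-\xi y_1|\ge7\delta/8$. It follows that $|y_2-\zeta y_1|\ge5\delta/8$ for every $\zeta$ within $2\delta$ of $\xi$. By (\ref{eq:dmu}) and (\ref{eq:masslow}),
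\[
32\eps\ge\omega_{16\eps}(\bz)\ge d(\bz,4\by)\ge\delta\,\mu[\xi-2\delta,\xi+2\delta]\ge1/(2b_\xi).
\]
Thus $\omega_\eps(\bz)=0$ for $\eps=c/b_\xi$ with $c$ small, and $\beta_t(\bz)\le Cb_\xi$. We also have $\beta_t\le\sqrt{2t}$.

For the lower bound, let $b=\min\{b_\xi,\sqrt t\}$ and $\delta=\delta(b)\ge\operatorname{dist}(\xi,\cE)$. Since $\beta_t(\bz)\ge c$, we may assume that $b$ is large. Let $\bu^*$ be a best arm at $\bz$, and put
\[
\bx=(0,4\delta),\qquad\alpha=\bx'\bu^*/h(\bz),\qquad\by=\bx-\alpha\bz .
\]
Then $|\alpha|\le C/\sqrt b\le1/2$. By (\ref{eq:dmu}) and (\ref{eq:massup}), $d(\bz,\tau\bx)\le256\tau^2/b$ for $\tau\ge1$. Apply (\ref{eq:slope}) to $\tau\bx$ with $\tau^2=1+b\Delta^\bu(\bz)$ to get $|(\bu-\bu^*)'\bx|\le257\tau/b$. Now $\bu'\by=(\bu-\bu^*)'\bx+\alpha\Delta^\bu(\bz)$, and the gaps are bounded. Hence $(\bu'\by)^2\le C\left(\Delta^\bu(\bz)+1/b\right)/b$ for every arm, so that $\by\in\cK_{C/b}(\bz)$.

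For $|\xi-\zeta|\le2\delta$, we have $y_2-\zeta y_1=4\delta-\alpha(\xi-\zeta)\ge3\delta$. By (\ref{eq:dmu}) and (\ref{eq:masslow}), $d(\bz,\by)\ge1/b$. Lemma~\ref{lem:budget}(a) gives $\beta_t(\bz)\ge\min\{b/C,\,t/b\}\ge cb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $p=\min\{b_\xi,\sqrt T\}$. We claim that
\[
\Gamma_T(1,\xi)\asymp\int_0^p\log(eT/b^2)\,db .
\]
The integral equals $p\,(\log(eT/p^2)+2)$, so the lower bound follows from Lemma~\ref{lem:cantor} with $t=p^2$. The upper bound follows from the same lemma, because $\log(eT/t)\le\log(eT/b^2)$ for $b\le\sqrt t$.

By (\ref{eq:nbhd}), for $b\ge1$ the set of $\xi$ with $b_\xi\ge b$ has measure of order $\nu(b)^2/b$. Integrating over $\xi$ and using (\ref{eq:line}), we obtain
\[
\Risk^*(T)\asymp\log(eT)+\int_1^{\sqrt T}\varphi(2\log b)\,\log\frac{eT}{b^2}\,\frac{db}{b}.
\]
After the substitution $s=2\log b$, Lemma~\ref{lem:rep} shows that the right side is of order $F(\log T)^2$.
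\end{proof}

\begin{example}[Self-Similar Measures]
For $0<\gamma\le1/2$, the choice $\varphi(s)=e^{\gamma s}$ gives $\theta_n=2^{n-n/\gamma}$ and $\Risk^*(T)\asymp T^\gamma$. When $\gamma=1/2$, the measure $\mu$ is uniform. When $\gamma=\log2/\log6\approx0.387$, we have $\theta_n=3^{-n}$, and $\mu$ is the middle-thirds Cantor measure. The choice $\varphi=1$ gives a parallelogram, with risk of order $\log^2T$.
\end{example}

\section{Optimism and Thompson Sampling}\label{sec:TS}

The BEC policy pays for arms that it knows to be suboptimal. We show that this can be essential. We compare it with two policies. Thompson sampling (TS) plays a best arm for a fresh sample from the posterior. The uncertainty ellipsoid (UE) policy of \citet[Section~4]{RT} plays the arm with the largest upper confidence bound.

\begin{thm}[A Polynomial Loss on a Fixed Set]\label{thm:TS}
Let $\mu$ place mass $2^{-j}$ at the point $1/j$ for each $j\ge1$, and let the set of arms be $\cU_\mu$. For all $T\ge3$,
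\[
\Risk^*(T)\le C\,T^{1/4}\log^{13/4}T,\qquad
\min\left\{\Risk(T,\mathrm{TS}),\,\Risk(T,\mathrm{UE})\right\}\ge\frac{c\,\sqrt T}{\log^{14}T}.
\]
\end{thm}

The lower bound applies to any policy that rarely plays an arm with a large gap.

\begin{lem}[Avoiding Large Gaps Is Costly]\label{lem:squares}
For the set of arms in Theorem~\ref{thm:TS}, suppose that a policy $\psi$ satisfies $\E\sum_{t\le T}\Delta^{\bU_t}(\bZ)^2\le Q$, where $Q\ge1$ and $T\ge3$. Then $\Risk(T,\psi)\ge c\sqrt T/(Q^2\log^8T)$.
\end{lem}

\begin{proof}
Let $j=\lceil\frac12\log_2T\rceil$, $\theta=1/(4j^2)$, and $\delta=\theta^2/Q$. Consider the strip
\[
\cS=\left\{\bz:1\le z_1\le2,\ |z_2-z_1/j|\le\delta\right\},
\]
whose area is $2\delta$. Every arm has the form $\bu=\sum_i\sigma_i2^{-i}(-1/i,1)$ with $|\sigma_i|\le1$. Let $\bv$ be the arm with $\sigma_i=\operatorname{sign}(i-j)$, which is a best arm at $\bz_0=(1,1/j)$. For $\bz\in\cS$ and $i\ne j$, the number $z_2-z_1/i$ has the sign of $i-j$ and magnitude at least $\theta$. Hence $\Delta^\bu(\bz)\ge\theta\sum_{i\ne j}2^{-i}|\sigma_i-\operatorname{sign}(i-j)|$, and
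\[
\norm{\bu-\bv}\le2\left(2^{-j}+\Delta^\bu(\bz)/\theta\right).
\]

Let $\bx=(0,2\delta)$ and $\by=\bx-(\bv'\bx/h(\bz_0))\,\bz_0$. Then $\bv'\by=0$ and $\norm{\by}\le C\delta$. By (\ref{eq:dmu}), $d(\bz,\by)\ge2^{1-j}\delta$ on $\cS$. Let $q(\bz)$ be the expected sum of squared gaps given $\bZ=\bz$. Lemma~\ref{lem:three}, with $\bz^\pm=\bz\pm\by$, gives
\[
R(\bz+\by)+R(\bz-\by)\ge c\sqrt T\,\delta\,\exp\left\{-C\delta^2\left(1+q(\bz)/\theta^2\right)\right\},\qquad\bz\in\cS .
\]
The mean of $q$ over $\cS$ is at most $CQ/\delta$, so the mean of the exponent is at least $-C$. Integrating over $\cS$ and applying Jensen's inequality yields $\Risk(T,\psi)\ge c\sqrt T\,\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TS}]
We first verify that both policies satisfy the hypothesis of Lemma~\ref{lem:squares} with $Q=C\log^3T$.

For UE, let $\mathbf C_t=\left(\sum_{s\le t}\bU_s\bU_s'\right)^{-1}$ for $t\ge2$. By Lemma~B.7 of \citet{RT}, given $\bZ=\bz$, the gap in period $t+1$ exceeds $C(\log t)\norm{\bU_{t+1}}_{\mathbf C_t}$ with probability at most $1/t^2$. Their Lemmas~B.10 and~B.11 give $\sum_{t=2}^{T-1}\norm{\bU_{t+1}}^2_{\mathbf C_t}\le C\log T$ almost surely. Since every gap is at most $C\norm{\bz}$, the hypothesis follows.

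For TS, let $\mathbf\Sigma_t$ be the posterior covariance at the start of period $t$. Let $\widetilde\bZ$ be the sample drawn in that period, and let $\bU^*$ be the best arm for $\bZ$. Then
\[
\Delta^{\bU_t}(\bZ)\le(\bU_t-\bU^*)'(\widetilde\bZ-\bZ)\le\left(\norm{\bU_t}_{\mathbf\Sigma_t}+\norm{\bU^*}_{\mathbf\Sigma_t}\right)\sqrt V,\qquad V=\|\widetilde\bZ-\bZ\|^2_{\mathbf\Sigma_t^{-1}} .
\]
Given the history, $\bU_t$ and $\bU^*$ have the same law, and $V$ is exponential with mean $4$. Since $\E(V-4\log T)_+=4/T$, we get $\E\,\Delta^{\bU_t}(\bZ)^2\le C\log T\;\E\norm{\bU_t}^2_{\mathbf\Sigma_t}+C/T$. The numbers $\norm{\bU_t}^2_{\mathbf\Sigma_t}$ are bounded, and $\prod_{t\le T}\big(1+\norm{\bU_t}^2_{\mathbf\Sigma_t}\big)=\det\mathbf\Sigma_1/\det\mathbf\Sigma_{T+1}\le CT^2$. Their sum is thus at most $C\log T$, and the hypothesis follows.

It remains to bound $\Risk^*(T)$. Let $\bz=(1,\xi)$ with $\xi\in[-1,2]$, and let $J=\lceil\log_2T\rceil$. Suppose that $\beta_T(\bz)\ge b$, where $b$ exceeds a large constant, and put $\eps=1/b$. Some $\by\in\cK_\eps(\bz)$ then has $d(\bz,\by)\ge b/T$. The numbers $\rho_j=|y_2-y_1/j|$ are at most $C\sqrt\eps$, so the atoms with $j>J$ contribute at most $b/(2T)$ to (\ref{eq:dmu}). Hence, for some $j\le J$,
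\[
2^{-j}\left(\rho_j-|\xi-1/j|\right)\ge b/(4TJ).
\]
This implies that $|\xi-1/j|\le\rho_j$ and $2^j\le CTJ\eps^{3/2}$. We also have $8\eps\ge d(\bz,2\by)\ge2^{1-j}\rho_j$. Therefore
\[
|\xi-1/j|\le C\min\{\eps^{1/2},\,TJ\eps^{5/2}\}\le C\,(TJ)^{1/4}\,\eps .
\]
The set of $\xi$ with $\beta_T(1,\xi)\ge b$ thus has measure at most $CJ^{5/4}T^{1/4}/b$. Integrating over $b\le\sqrt{2T}$ gives $\int_{-1}^2\beta_T(1,\xi)\,d\xi\le CT^{1/4}\log^{9/4}T$. By (\ref{eq:small}), $\Gamma_T\le C(1+\beta_T)\log(eT)$, and (\ref{eq:line}) completes the proof.
\end{proof}

\section{Conclusion}

The rates $\log^2T$ and $\sqrt T$ are the two extremes of a family that can be described completely. Both constraints on this family come from the convexity of the best mean reward. The places where the best arm changes must separate the parameter space, which makes the square root of the risk convex in $\log T$. The total curvature is limited, which caps the growth at $\sqrt T$. Cantor measures show that there are no further constraints.

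Two questions remain. Without Assumption~\ref{as:arms}, we have shown that $c\log^2(eT)\le\Risk^*(T)\le C\,\E[\Gamma_T(\bZ)]\le C\sqrt T$, but we have not proved the convexity law. The difficulty lies near parameters whose best mean reward is zero, where playing the best arm may itself reveal much of what is needed. Also, our constants depend on the set of arms and can be exponential in $r$. A formula with absolute constants would be needed to describe the joint growth of the risk in $r$ and $T$.

\appendix
\section{Proof of Lemma~\ref{lem:rep}}\label{app}

In this appendix, constants may depend on $F$. Admissibility gives $F(x)\ge c(1+x)$ and $F(x+a)\le e^{a/4}F(x)$. We write $I\varphi(x)=\int_0^x(1+x-s)\varphi(s)\,ds$.

\emph{Step 1: a sum of squared tangents.} Let $x_0=0$. Given $x_i$, let $L_i$ be the tangent to $F$ at $x_i$ whose slope $\lambda_i\ge0$ is the right derivative there. Let $x_{i+1}$ be the first $x>x_i$ with $F(x)=2L_i(x)$. If there is no such point, put $x_{i+1}=\infty$ and stop. Since $F$ at least doubles at each step, the intervals $[x_i,x_{i+1})$ cover $[0,\infty)$.

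The affine function $L_{i+1}-2L_i$ is negative at $x_i$ and zero at $x_{i+1}$. Therefore $\lambda_{i+1}>2\lambda_i$, and $L_i\le L_{i+1}/2$ on $[x_{i+1},\infty)$. By convexity, $\lambda_{i+1}(x_{i+1}-x_i)\ge F(x_{i+1})-F(x_i)\ge F(x_{i+1})/2$. Hence
\[
L_{i+2}(x_i)\le F(x_{i+1})-2\lambda_{i+1}(x_{i+1}-x_i)\le0 .
\]
Now let $x\in[x_i,x_{i+1})$. Then $L_i(x)\ge F(x)/2$. Moreover, $L_j(x)\le2^{j-i}F(x)$ for $j\le i+2$, and $L_j(x)\le0$ for $j\ge i+3$. Thus the locally finite sum $G=\sum_j(L_j)_+^2$ satisfies $G\asymp F^2$.

\emph{Step 2: a nondecreasing integrand.} Let $\varphi_0(s)=1+\sum_j\lambda_j^2\,\mathbf 1_{\{L_j(s)>0\}}$, which is nondecreasing. The function $G$ is continuously differentiable and piecewise quadratic, with second derivative $2(\varphi_0-1)$. By Taylor's formula,
\[
F(x)^2\asymp G(x)+(1+x)^2\asymp1+x+\int_0^x(x-s)\,\varphi_0(s)\,ds .
\]
The value $I\varphi_0(x)$ lies between the values of the last integral at $x$ and at $x+1$. Since $F(x+1)\asymp F(x)$, we have $F(x)^2\asymp1+x+I\varphi_0(x)$. In particular, $\varphi_0(v)\le I\varphi_0(v+1)\le CF(v)^2$.

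\emph{Step 3: limiting the growth of the integrand.} Let $\varphi(s)=\sup_{a\ge0}e^{-a/2}\varphi_0(s+a)$. This function is finite and nondecreasing, and $e^{-s/2}\varphi(s)$ is nonincreasing, so $\varphi$ is continuous. For $s\le x$, we treat the cases $s+a\ge x$ and $s+a<x$ separately to get
\[
\varphi_0(s)\le\varphi(s)\le Ce^{-(x-s)/2}F(x)^2+2\int_s^{x+1}e^{-(v-s)/2}\varphi_0(v)\,dv .
\]
Multiply by $1+x-s$, integrate over $s\in[0,x]$, and exchange the order of integration. This gives
\[
I\varphi_0(x)\le I\varphi(x)\le CF(x)^2+8\,I\varphi_0(x+1)\le CF(x)^2 .
\]
Dividing $\varphi$ by $\varphi(0)$ completes the proof. \qed

\end{document}
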